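# Class Balance on a Budget: When Label-Free Selection Cannot Beat Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-budget active learning methods such as TypiClust never read a label when choosing queries, yet they often return nearly class-balanced sets. We determine how much of this effect can be guaranteed when the $k$ classes are only known to be linearly separable in $\mathbb R^d$, $d\ge2$. For every budget $m\ge k$, the minimax expected imbalance of label-free selection, measured in total variation, is
$$\sqrt{k/m}\;\cdot\;\min\Big\{1,\sqrt{k/m^{1/d}}\Big\},$$
up to a factor $O(d^{1/4})$. The first factor is the rate of random sampling, so in fixed dimension there is a transition at order $k^d$ labels.

Well below the transition, even the constant of random sampling cannot be improved. We show this for Gaussian pools whose size is a large constant times $m$, with classes that are slabs in a random direction. The same holds for any randomly rotated partition of the sphere into $k$ classes of equal area, when $k$ and $d$ are large and the pool is uniform, much larger than $m$, and of size polynomial in $d$. In both models, with randomly named classes, $k$ queries chosen without labels limit the expected accuracy of every learner to $1-1/e+o(1)$.

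## 1. Introduction

When very few examples can be annotated, a poor choice may leave entire classes unseen. A random sample of $k$ points from $k$ equally likely classes misses a fraction of about $1/e$ of them. Even a semi-supervised learner that recovers the classes perfectly must guess the names of the missing ones.

Hacohen, Dekel and Weinshall (2022) introduced TypiClust for this regime. It clusters a self-supervised embedding and queries a dense point in each cluster. Their Section 4.3.2 measures the total variation distance between the class distribution of the queries and the true one, and finds it much smaller than under random selection. With ten such queries, a semi-supervised learner reaches 93.2% accuracy on CIFAR-10.

We ask how far this balancing effect can be pushed, and what it requires of the embedding. Embeddings are commonly evaluated by a linear probe, so we grant the best possible outcome of that test: the classes are linearly separable. We allow any selection rule that does not read labels, with unlimited computation.

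In Section 2 we show that at low budgets this assumption can be worthless. We give a spectral condition under which *every* subset of a random pool is, on average over the labeling, almost as unbalanced as a random subset or worse. It also misses almost as many classes or more. We verify the condition in two models.

In Section 3 we show that at high budgets separability does help, on every pool. The resulting upper bound matches the lower bound in its dependence on both $m$ and $k$. Classical discrepancy theory gives the exponent of $m$ for the worst halfspace. It gives neither the sharp dependence on $k$ nor the constant of random sampling (see App. A for related work).

### Summary of Contribution

i. A sufficient condition under which no label-free strategy improves the class balance of random selection by more than a factor $1-\varepsilon$.

ii. Verification of the condition for Gaussian slabs at low budgets, and for equal-area classes of arbitrary shape on a high-dimensional sphere with polynomial pools.

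iii. A ceiling on the accuracy of all learners in these models.

iv. A strategy for arbitrary pools that is minimax optimal up to a factor $O(d^{1/4})$.

## 2. Theoretical Analysis

In §2.1 we define imbalance and hard pools. In §2.2 we state sufficient conditions for hardness, and in §2.3 we apply them.

### 2.1 Framework and Definitions

A *pool* is a list $U=(x_1,\dots,x_n)$ of points in $\mathbb R^d$. A *labeling* $f$ assigns each point a class in $[k]$, where $k\ge2$. It is *linear* if $f(x)=\arg\max_j(\langle w_j,x\rangle+a_j)$, with ties broken by the smallest index.

A *label-free strategy* sees $U$ and returns a possibly random set $S\subseteq[n]$ of size $m$, independently of $f$. This includes TypiClust over any number of rounds, because its later rounds use only the identity of earlier queries. We write $r=m/k$.

**Definition 1 (Imbalance).** Let $N_j$ and $n_j$ count the points of class $j$ in $S$ and in $U$, respectively. Then
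$$\mathrm{Imb}(S,f)=\frac12\sum_{j=1}^k\Big|\frac{N_j}m-\frac{n_j}n\Big|,\qquad \mathrm{Miss}(S,f)=\frac{|\{j:N_j=0\}|}{k}.$$

A *balanced model* consists of a data distribution $P$ and a prior $\mu$ on labelings, each of which gives every class probability $1/k$ under $P$. The pool $X_1,\dots,X_n$ is i.i.d. from $P$, and $f\sim\mu$ is independent of it. Our benchmark is
$$R(m,k)=\frac1{2r}\,\mathbb E\big|\mathrm{Bin}(m,1/k)-r\big|.$$

By Cauchy–Schwarz, the expected total variation distance between the pool's class distribution and the uniform one is at most $\frac12\sqrt{k/n}$. Uniformly random selection therefore has expected imbalance within $\frac12\sqrt{k/n}$ of $R(m,k)$. It misses an expected fraction $(1-1/k)^m\le e^{-r}$ of the classes.

For $m\ge k$,
$$\tfrac17\sqrt{k/m}\le R(m,k)\le\tfrac12\sqrt{k/m}.\tag{1}$$
Indeed, the binomial has variance $\sigma^2\in[r/2,r]$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality its mean absolute deviation lies in $[\sigma/\sqrt5,\sigma]$.

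**Definition 2 (Hard pool).** A pool is *$\varepsilon$-hard* for $\mu$ at budget $m$ if every $S$ of size $m$ satisfies
$$\mathbb E_{f\sim\mu}\mathrm{Imb}(S,f)\ge(1-\varepsilon)R(m,k),\qquad \mathbb E_{f\sim\mu}\mathrm{Miss}(S,f)\ge e^{-r}-\varepsilon .$$

On a hard pool, every label-free strategy obeys the same two bounds, even if it knows $P$ and $\mu$.

### 2.2 Sufficient Conditions for Hardness

Let $\omega=(f,j)$, where $f\sim\mu$ and $j$ is independent and uniform in $[k]$. Let $\mathcal H$ be the real Hilbert space of square-integrable functions of $\omega$, assumed separable. Each point $x$ defines a unit vector in $\mathcal H$,
$$u_x(f,j)=\sqrt k\;\mathbf 1\{f(x)=j\}.$$
The inner product $\langle u_x,u_y\rangle$ is the prior probability that $x$ and $y$ share a class. Our condition says that, apart from a small component, these vectors are spread over many directions.

**Definition 3 (Splitting).** A *splitting with spread $D$* is a jointly measurable decomposition $u_x=b_x+v_x$ such that $\|v_x\|\le2$ for all $x$, and
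$$\mathbb E_{X\sim P}\langle v_X,\psi\rangle^2\le\|\psi\|^2/D\qquad\text{for all }\psi\in\mathcal H .$$
Its *remainder* at pool size $n$ and budget $m$ is
$$\eta=\mathbb E\max_{|S|=m}\frac1m\sum_{i\in S}\|b_{X_i}\|^2 .$$

Note that $\mathbb E\|b_X\|^2\le\eta\le\min\{\sup_x\|b_x\|^2,\ \frac nm\mathbb E\|b_X\|^2\}$.

**Theorem 1 (Hard pools: sufficient conditions).** *For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Suppose that $m\ge k$, and that a balanced model has a splitting with*
$$\eta\le\delta,\qquad n/m\ge1/\delta,\qquad D/m\ge(n/m)^{1/\delta}.$$
*Then its pool is $\varepsilon$-hard with probability at least $1-\varepsilon$.*

The proof is in App. B. It splits the selected set into two random halves and shows that, once the contribution of $b_x$ is removed, the class count in one half cannot be predicted from the other half. In the limit, this forces the count to be a mixed Poisson variable or a randomly shifted Gaussian. Neither is better balanced than the count in a random sample.

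**Corollary 1 (Accuracy ceiling).** *In a balanced model, rename the classes by an independent uniform permutation. On an $\varepsilon$-hard pool, any label-free strategy followed by any learner has expected test accuracy at most*
$$1-e^{-m/k}+\varepsilon+1/k .$$
*This holds even if the learner is given the true partition into unnamed classes after the selection.*

*Proof.* Suppose that $M\ge1$ classes are missed. Given everything the learner sees, each of them is equally likely to carry any of the $M$ unused names. Together they contribute at most $(M/k)(1/M)=1/k$ to the expected accuracy. The other classes contribute at most $1-M/k$. Now take expectations and apply Definition 2. ∎

### 2.3 Simple Classification Models

#### 2.3.1 Gaussian Slabs

Let $P=\mathcal N(0,I_d)$, and cut the real line into consecutive intervals $I_1,\dots,I_k$, each of standard Gaussian measure $1/k$. Draw a uniform unit vector $\theta$, and give $x$ the label $j$ when $\langle\theta,x\rangle\in I_j$.

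This model is balanced. Its labelings are linear: take the $k$ affine pieces of a convex piecewise linear function of $\langle\theta,x\rangle$ with these breakpoints.

**Lemma 1.** *For every $\beta\in(0,\frac14]$ there are $c_\beta,k_\beta>0$ such that, for all $d\ge2$ and $k\ge k_\beta$, the slab model has a splitting with $\mathbb E\|b_X\|^2\le\beta$ and spread $(1+c_\beta k^2/d)^{d/2}$.*

The proof is in App. C.1.

**Theorem 2 (Low budgets).** *For every $\varepsilon\in(0,1)$ there are $c\in(0,1)$ and an integer $L$ with the following property. If $d\ge2$ and*
$$k\le m\le c\,(1+ck^2/d)^{d/2},\tag{2}$$
*then a pool of size $Lm$ in the slab model is $\varepsilon$-hard with probability at least $1-\varepsilon$.*

*Proof.* Take $\delta$ from Theorem 1, and set $L=\lceil1/\delta\rceil$ and $\beta=\min\{1/4,\delta/L\}$. Condition (2) gives $1\le ce^{ck^2/2}$, which forces $k\ge k_\beta$ when $c$ is small enough. Require also $c\le\min\{c_\beta,L^{-1/\delta}\}$. The splitting of Lemma 1 then has $\eta\le L\beta\le\delta$ and $D/m\ge1/c\ge L^{1/\delta}$. ∎

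For fixed $d$, condition (2) covers budgets up to a constant times $k^d$. Already in the plane, it covers any fixed number of labels per class once $k$ is large.

#### 2.3.2 Classes of Arbitrary Shape

In high dimension the classes need not be slabs. Let $P$ be uniform on the unit sphere of $\mathbb R^d$. Fix any measurable partition of the sphere into $k$ sets of equal area, and let $\mu$ apply a uniformly random orthogonal map to it. One example is the nearest-prototype classifier with $k\le d$ random orthonormal prototypes.

**Theorem 3 (Polynomial pools).** *For every $\varepsilon\in(0,1)$ and $A>0$ there is $k_0$, independent of the partition, with the following property. If $k,d\ge k_0$, $m\ge k$ and $k_0m\le n\le d^A$, then the pool is $\varepsilon$-hard with probability at least $1-\varepsilon$.*

The proof is in App. C.2.

## 3. Method: Balanced Selection at High Budgets

Now fix an arbitrary pool in $\mathbb R^d$. Call a labeling *separable* if its classes within the pool have pairwise disjoint convex hulls. Every linear labeling is separable. The classes may have any sizes, and some may be empty.

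### 3.1 Finding Pairs That Share a Class

A prior $\mu$ on separable labelings defines a distance $\rho(i,i')=\mu\{f:f(x_i)\ne f(x_{i'})\}$.

**Lemma 2 (Packing).** *Among any $q\ge2$ pool indices, there are two with $\rho(i,i')\le4ek\,(2/q)^{1/d}$.*

The bound is linear in $k$, although there can be order $k^2$ boundaries between classes. This is what places the transition at $k^d$. The proof is in App. D.1.

### 3.2 Proposed Strategy

We use pivotal sampling (Deville and Tillé, 1998) on nearby pairs (Grafström et al., 2012), with $\rho$ as the distance.

> **Algorithm 1. Selection for a given prior $\mu$**
>
> 1. Give every index the weight $p_i=m/n$.
> 2. While the number $t$ of weights in $(0,1)$ is at least two:
>    - Among the $\lfloor t/2\rfloor+1$ smallest of these weights, choose the pair $i,i'$ that minimizes $\rho$.
>    - Consider the segment of $[0,1]^2$ on which the coordinates sum to $p_i+p_{i'}$. Move $(p_i,p_{i'})$ to a random endpoint of this segment, preserving its expectation.
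> 3. Return $S=\{i:p_i=1\}$.

Each step decreases $t$ and preserves the total weight $m$. Since $m$ is an integer, the algorithm ends with $t=0$ and $|S|=m$.

**Theorem 4 (High budgets).** *For $d\ge2$, every pool in $\mathbb R^d$ and every $m\le n$, there is a label-free strategy such that every separable labeling with at most $k$ classes satisfies*
$$\mathbb E\,\mathrm{Imb}(S,f)\le9k\,m^{-1/2-1/(2d)} .$$

*Proof.* There are finitely many subsets and labelings of the pool. By the minimax theorem, it suffices to prove the bound on average over an arbitrary known prior $\mu$. Run Algorithm 1 for that prior.

Consider a step with $t$ fractional weights. Both chosen weights are at most $\min\{1,2m/t\}$. Lemma 2 gives
$$\rho(i,i')\le4ek(4/t)^{1/d}\le8ek\,t^{-1/d}.$$
The change in $p_i$ has conditional variance $p_ip_{i'}$ if $p_i+p_{i'}\le1$. Otherwise its conditional variance is $(1-p_i)(1-p_{i'})\le p_ip_{i'}$.

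For fixed $f$, the vector of total class weights is a martingale. It moves only when $f(x_i)\ne f(x_{i'})$, and then in two coordinates. Each value of $t$ occurs at most once, so averaging over $f\sim\mu$ gives
$$\mathbb E\sum_j\Big(N_j-\frac{mn_j}n\Big)^2\le16ek\sum_{t\ge1}\min\Big\{1,\frac{4m^2}{t^2}\Big\}t^{-1/d}\le96ek\,m^{1-1/d}.$$
In the last sum, the terms with $t\le2m$ contribute at most $2(2m)^{1-1/d}$ and the others at most $(2m)^{1-1/d}$. By Cauchy–Schwarz, the expected imbalance is at most $\frac1{2m}(96ek^2m^{1-1/d})^{1/2}$, which proves the claim. ∎

The minimax step shows that a single strategy works for all labelings. We do not claim that this strategy can be computed efficiently.

### 3.3 Optimality

Define
$$\mathrm{Imb}^*(m,k,d)=\sup_U\ \inf_{\text{strategy}}\ \max_f\ \mathbb E\,\mathrm{Imb}(S,f).$$
Here $U$ ranges over pools of at least $m$ points in $\mathbb R^d$, the strategy is label-free, and $f$ ranges over linear labelings with at most $k$ classes.

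**Theorem 5 (Minimax imbalance).** *There is an absolute constant $c_0>0$ such that, for all $d\ge2$ and $m\ge k\ge2$,*
$$c_0\,d^{-1/4}\ \le\ \frac{\mathrm{Imb}^*(m,k,d)}{\sqrt{k/m}\,\min\{1,\sqrt{k/m^{1/d}}\}}\ \le\ 9 .$$
*The same bounds hold if $f$ ranges over all separable labelings.*

The proof is in App. D.2.

## 4. Summary and Discussion

For linearly separable classes in a fixed dimension $d\ge2$, label-free selection has two regimes. When $k\le m=o(k^d)$, there are pools on which its relative advantage over random selection vanishes. When $m/k^d\to\infty$, it achieves imbalance $o(\sqrt{k/m})$ on every pool.

These results do not contradict the success of TypiClust. They show that a general guarantee of that success must assume more than a perfect linear probe, for example that classes align with peaks of the density. In our hard models the density carries no information about the class boundaries. A budget of $k$ labels then limits the expected accuracy to about 63%, whatever the learner.

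The constants in Theorems 1–3 come from a compactness argument and are not explicit, so we draw no numerical conclusion about ten classes. The lower bounds restrict the pool size, and they do not apply to strategies that read labels between queries. The factor $d^{1/4}$ in Theorem 5 remains open.

## References

- Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- Bae, W., Noh, J., and Sutherland, D. Generalized coverage for more robust low-budget active learning. arXiv:2407.12212, 2024.
- Beck, J. and Chen, W. Irregularities of point distribution relative to half-planes I. *Mathematika*, 1993.
- Borodow, E. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
- Bourgain, J. Bounded orthogonal systems and the Λ(p)-set problem. *Acta Math.*, 1989.
- Chazelle, B. and Welzl, E. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
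- Deville, J.-C. and Tillé, Y. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- Duoandikoetxea, J. Reverse Hölder inequalities for spherical harmonics. *Proc. AMS*, 1987.
- Gärtner, B. and Welzl, E. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
- Grafström, A., Lundström, N., and Schelin, L. Spatially balanced sampling through the pivotal method. *Biometrics*, 2012.
- Hacohen, G., Dekel, A., and Weinshall, D. Active learning on a budget: opposite strategies suit high and low budgets. *ICML*, 2022.
- Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Kagan, A., Linnik, Y., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
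- Matoušek, J. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- Montúfar, G., Ren, Y., and Zhang, L. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM J. Appl. Algebra Geom.*, 2022.
- Rudelson, M. and Vershynin, R. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.
- Schuller, R. and Ganacim, F. Dataset pruning from first principles: a label-free linear programming approach. arXiv:2610.10347, 2026.
- Yehuda, O., Dekel, A., Hacohen, G., and Weinshall, D. Active learning through a covering lens. *NeurIPS*, 2022.

# Appendix

## A. Related Work

### A.1 Selection Without Labels

ProbCover (Yehuda et al., 2022) and generalized coverage (Bae et al., 2024) followed TypiClust, and justify their queries through coverage objectives. Schuller and Ganacim (2026) study variance reduction by unbiased label-free selection. Borodow (2026) finds the sharp asymptotic constant for label-blind selection in least squares, where a conditioned form of uniform sampling is optimal. That conclusion resembles ours, but it concerns a regression objective at large budgets. We know of no earlier minimax analysis of class balance for $k$ separable classes.

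### A.2 Geometric Discrepancy

The closest mathematical results concern halfspaces. In fixed dimension, the optimal error of an $m$-point approximation on the worst halfspace has order $m^{-1/2-1/(2d)}$ (Alexander, 1990; Matoušek, 1995).

The classical lower bound controls a mean square, which does not bound an expected absolute error from below. The two can differ greatly: Beck and Chen (1993) construct planar sets whose mean absolute half-plane discrepancy is polylogarithmic. Theorem 1 controls the absolute error, with its sharp constant.

For the upper bound, one can apply the low-crossing method of Chazelle and Welzl (1989) to all $\binom k2$ separating hyperplanes. This gives $k^{3/2}m^{-1/2-1/(2d)}$, which improves on random sampling only beyond order $k^{2d}$ labels. Theorem 4 lowers that threshold to the optimal order $k^d$.

### A.3 Proof Techniques

Splitting a random system in two and taking a union bound over one half goes back at least to Bourgain (1989). Lemma 3 follows the symmetrization approach to cut norms of Rudelson and Vershynin (2007). Identifying Poisson and Gaussian laws by constant regression is classical (Kagan et al., 1973). Lemma 1 is a Gaussian form of the smoothing property of the Radon transform.

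Lemma 2 is a multiclass analogue of Haussler's (1995) packing bound. Its proof uses the backward analysis of Gärtner and Welzl (2001). Its counting step parallels the count of maxout regions by Montúfar et al. (2022).

## B. Hard Pools: Lemmas and Proofs

We prove Theorem 1 after two lemmas. Write $u_i,b_i,v_i$ for the vectors of $X_i$, and put $L=n/m$. Define
$$\Delta=\max_{I\subseteq[n]}\ \sum_{i,i'\in I,\ i\ne i'}\langle v_i,v_{i'}\rangle\ \ge 0 .$$
Then every $I\subseteq[n]$ satisfies
$$\Big\|\sum_{i\in I}v_i\Big\|^2\le4|I|+\Delta .\tag{3}$$

**Lemma 3.** *If $n\le D$, then $\mathbb E\Delta\le36\,n\sqrt{n/D}$.*

*Proof.* Fix $B\subseteq[n]$ and a bounded set $\mathcal Z\subseteq\mathcal H$. Let $w=\sum_{i\in B}\epsilon_iv_i$, where the $\epsilon_i$ are independent random signs. We use symmetrization and the contraction inequality $\mathbb E\sup_t\sum\epsilon_i|t_i|\le\mathbb E\sup_t\sum\epsilon_it_i$, valid for any bounded set of vectors $t$ (Ledoux and Talagrand, 1991, Ch. 4). They give
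$$\mathbb E\sup_{\psi\in\mathcal Z}\sum_{i\in B}|\langle v_i,\psi\rangle|\le\frac n{\sqrt D}\sup_{\psi\in\mathcal Z}\|\psi\|+2\,\mathbb E\sup_{\psi\in\mathcal Z}\langle w,\psi\rangle .\tag{4}$$
Since $\mathbb E\|w\|\le2\sqrt n$, the right side is at most $5\sqrt n$ when $\mathcal Z$ is the unit ball.

Now let $\mathcal Z$ be the set of subset sums of $(v_i)_{i\notin B}$. The unit ball case, applied to the complement of $B$, gives $\mathbb E\sup_{\mathcal Z}\|\psi\|\le5\sqrt n$. By independence,
$$\mathbb E\sup_{\mathcal Z}\langle w,\psi\rangle\le\sum_{i\notin B}\mathbb E|\langle w,v_i\rangle|\le2n\sqrt{n/D}.$$
Apply (4) conditionally on the points outside $B$, and then average. The left side is at most $9n\sqrt{n/D}$.

Finally, let $B$ be a uniformly random subset of $[n]$. For each $I$, the sum in the definition of $\Delta$ equals
$$4\,\mathbb E_B\Big\langle\sum_{i\in I\cap B}v_i,\sum_{i\in I\setminus B}v_i\Big\rangle .$$
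Moving the maximum over $I$ inside the expectation proves the lemma. ∎

**Lemma 4.** *Consider a sequence of instances satisfying the conditions of Theorem 1 with $\delta\to0$. Fix $B\subseteq[n]$. Let $\Psi$ be a family of at most $(eL)^m$ vectors of norm at most one, determined by $(X_i)_{i\notin B}$. Then $\mathbb E\Delta=o(m)$ and, uniformly in $B$ and $\Psi$,*
$$\mathbb E\max_{\psi\in\Psi}\ \max_{T\subseteq B,\,|T|\le m}\Big|\sum_{i\in T}\langle v_i,\psi\rangle\Big|=o(\sqrt m).$$

*Proof.* The conditions imply $n\le D$, so Lemma 3 gives $\mathbb E\Delta/m\le36L^{3/2-1/(2\delta)}\to0$.

Fix $\alpha\in(0,1)$. Call $i\in B$ *heavy* for $\psi$ if $|\langle v_i,\psi\rangle|>\alpha/\sqrt m$. Condition on the points outside $B$. For each $\psi$, the indices are then heavy independently, each with probability at most $m/(\alpha^2D)$. By the binomial tail bound and a union bound, the probability that some $\psi$ has at least $\alpha m$ heavy indices is eventually at most
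$$\Big[eL\,\big(e\alpha^{-3}L^{1-1/\delta}\big)^{\alpha}\Big]^m\longrightarrow0 .$$

Outside this event, the indices of $T$ that are not heavy contribute at most $\alpha\sqrt m$. By (3), the heavy ones contribute at most $\sqrt{4\alpha m+\Delta}$. On the event itself, (3) bounds the whole sum by $2\sqrt m+\sqrt\Delta$.

After division by $\sqrt m$, the expectation therefore has limit superior at most $\alpha+2\sqrt\alpha$. Let $\alpha\to0$. ∎

**Proof of Theorem 1.** Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of counterexamples with $\delta\to0$. Pass to a subsequence along which $r\to r_0\in[1,\infty]$, and along which the same inequality of Definition 2 fails with probability at least $\varepsilon/2$.

Along this sequence $k\to\infty$, because pairing with the constant function gives
$$k^{-1/2}=\mathbb E\langle u_X,1\rangle\le\sqrt\eta+D^{-1/2}.$$

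Condition the pool on the failure event, and let $S$ be the first offending subset in a fixed order. This conditioning multiplies expectations of nonnegative quantities by at most $2/\varepsilon$.

*Step 1: two halves.* Draw $\omega=(f,j)$ and a uniform subset $B\subseteq[n]$, independently of each other and of the pool. Expectations below are over all three. Put
$$N=\frac1{\sqrt k}\sum_{i\in S}u_i(\omega),\qquad \Lambda=\frac1{\sqrt k}\sum_{i\in S}b_i(\omega),\qquad Y=\frac{N-\Lambda}{\sqrt r}=\frac1{\sqrt m}\sum_{i\in S}v_i(\omega).$$
Thus $N$ counts the selected points in a random class, and $\mathbb EN=r$. The pool's class distribution is at expected distance at most $\varepsilon^{-1}(rL)^{-1/2}$ from uniform. Hence
$$\mathbb E\,\mathrm{Imb}=\frac{\mathbb E|N-r|}{2r}+o(r^{-1/2}),\qquad \mathbb E\,\mathrm{Miss}=\Pr(N=0).\tag{5}$$

Define $N',\Lambda',Y'$ by restricting the three sums to $S\cap B$, and $N'',\Lambda'',Y''$ by restricting them to $S\setminus B$. We record three facts.

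(a) The second moments of $Y,Y',Y''$ are at most $4+o(1)$. This follows from (3) and Lemma 4.

(b) $\mathbb E(\Lambda'-\Lambda'')^2/r=\frac1m\mathbb E\sum_{i\in S}\|b_i\|^2\le2\eta/\varepsilon\to0$. The cross terms vanish on averaging over $B$.

(c) For any sequence of deterministic measurable functions $h$ with $|h|\le1$,
$$\mathbb E\big[Y'\,h(N'',\Lambda'')\big]\to0 .$$

To prove (c), fix $B$ and the points outside it. As a function of $\omega$, $h(N'',\Lambda'')$ is determined by $S\setminus B$. That set has at most $\sum_{t\le m}\binom nt\le(eL)^m$ possible values, so Lemma 4 applies with $T=S\cap B$. Complex-valued $h$ is handled through its real and imaginary parts.

*Step 2: the case $r_0<\infty$.* By $\mathbb EN=r$ and (a), the triple $(N',N'',\Lambda)$ is tight. Pass to a limit in distribution and keep the same names. In the limit, $\mathbb EN\le r_0$ and $N-\Lambda$ is square-integrable. Given $(N,\Lambda)$, the variable $N'$ is $\mathrm{Bin}(N,1/2)$, as it was before the limit.

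Fix $z\in(0,1)$ and a bounded continuous function $\chi$, and apply (c) to $z^{N''}\chi(2\Lambda'')$. Fact (b) identifies the limits of $\Lambda'$ and $\Lambda''$ with $\Lambda/2$. Fact (a) gives uniform integrability. The limit therefore satisfies
$$\mathbb E\big[(N'-\Lambda/2)\,z^{N''}\chi(\Lambda)\big]=0 .$$
Put $y=(1+z)/2$. Averaging over the binomial split gives
$$\mathbb E\big[(Ny^{N-1}-\Lambda y^N)\chi(\Lambda)\big]=0 .$$

It follows that, almost surely, $G(y)=\mathbb E[y^N\mid\Lambda]$ satisfies $G'=\Lambda G$ on $(1/2,1)$. This holds first at rational $y$, and then everywhere by continuity. Since $G'\ge0$ and $G(1)=1$, we get $\Lambda\ge0$ and $G(y)=e^{\Lambda(y-1)}$. So $N$ is conditionally Poisson with mean $\Lambda$, and $\mathbb E\Lambda\le r_0$.

Let $\tau$ be bounded, convex and nonincreasing on the nonnegative integers. Then $\lambda\mapsto\mathbb E\tau(\mathrm{Poi}(\lambda))$ is convex and nonincreasing, because its derivatives are expectations of the forward differences of $\tau$. Jensen's inequality gives
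$$\mathbb E\tau(N)\ge\mathbb E\tau(\mathrm{Poi}(r_0)).$$

Take $\tau(t)=\mathbf 1\{t=0\}$ and $\tau(t)=(1-t/r_0)_+$. Before the limit we have $\mathbb E|N-r|/(2r)=\mathbb E(1-N/r)_+$. Also, $R(m,k)\to\mathbb E(1-\mathrm{Poi}(r_0)/r_0)_+>0$. By (5),
$$\liminf\mathbb E\,\mathrm{Miss}\ge e^{-r_0},\qquad\liminf\frac{\mathbb E\,\mathrm{Imb}}{R(m,k)}\ge1 .$$
This contradicts the choice of $S$, whichever inequality failed.

*Step 3: the case $r_0=\infty$.* Eventually $e^{-r}<\varepsilon$, so it is the imbalance inequality that fails. Put $W=(N-r)/\sqrt r$. The central limit theorem, together with bounded second moments, gives $2\sqrt r\,R(m,k)\to\sqrt{2/\pi}$. Hence (5) implies
$$\limsup\mathbb E|W|\le(1-\varepsilon)\sqrt{2/\pi}.\tag{6}$$
In particular $N/r\to1$ in probability, and $H=(\Lambda-r)/\sqrt r=W-Y$ is tight.

Let $Z=(N'-N'')/\sqrt r$. Given the pool and $\omega$, its numerator is a sum of $N$ independent signs. Along a subsequence, $(Y,H,Z)$ therefore converges in distribution to a limit in which $Z$ is standard normal and independent of $(Y,H)$. By (b), up to terms that vanish in probability,
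$$2Y'=Y+Z,\qquad2Y''=Y-Z,\qquad(2\Lambda''-r)/\sqrt r=H .$$

Fix a real $s$ and a bounded continuous $\chi$. Apply (c) to $e^{2\mathrm isY''}\chi((2\Lambda''-r)/\sqrt r)$, which is a bounded function of $(N'',\Lambda'')$. By (a), we may pass to the limit:
$$\mathbb E\big[(Y+Z)e^{\mathrm is(Y-Z)}\chi(H)\big]=0 .$$
Let $\Gamma(s)=\mathbb E[e^{\mathrm isY}\chi(H)]$. Since $\mathbb E[Ze^{-\mathrm isZ}]=-\mathrm is\,e^{-s^2/2}$, this identity reads $\Gamma'(s)=-s\Gamma(s)$. Thus $\Gamma(s)=e^{-s^2/2}\,\mathbb E\chi(H)$.

So the limiting $Y$ is standard normal and independent of $H$. Consequently,
$$\liminf\mathbb E|W|\ge\mathbb E|H+Y|\ge\mathbb E|Y|=\sqrt{2/\pi},$$
which contradicts (6). ∎

## C. Splittings of the Simple Models

An operator and its adjoint have the same norm. To verify spread $D$, it therefore suffices to show that
$$\|\mathbb E[F(X)v_X]\|^2\le1/D\qquad\text{whenever }\mathbb EF(X)^2=1.\tag{7}$$

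### C.1 Gaussian Slabs

**Proof of Lemma 1.** Let $\varphi$ be the standard normal density, and choose $T$ so that $\int_{|t|>T}\varphi=\beta/3$. Call $j$ *central* if $I_j\subseteq[-T,T]$. Central intervals have length at most $w=1/(k\varphi(T))$. The other intervals have total Gaussian measure at most $\beta/3+2/k$.

Put $\nu=\beta/w$. Choose $k_\beta$ so that $k\ge k_\beta$ implies $2/k\le\beta/3$ and $\nu\ge1$.

Let $Q$ be the orthogonal projection of $L^2(\mathbb R)$ onto the frequencies in $[-\nu,\nu]$. It is convolution with $\sin(\nu t)/(\pi t)$, whose squared $L^2$ norm is $\nu/\pi$. Define
$$v_x(\theta,j)=\sqrt k\;\mathbf 1\{j\text{ central}\}\,\big((I-Q)\mathbf 1_{I_j}\big)(\langle\theta,x\rangle),\qquad b_x=u_x-v_x .$$

*The small component.* Applying Cauchy–Schwarz on each of the disjoint intervals gives, for every $t$,
$$\sum_{j\text{ central}}(Q\mathbf 1_{I_j})(t)^2\le w\nu/\pi=\beta/\pi .$$
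Hence $\|v_x\|\le1+\sqrt{\beta/\pi}\le2$, and $\mathbb E\|b_X\|^2\le\beta/\pi+2\beta/3\le\beta$.

*The spread.* Take $F$ as in (7), and put
$$\widehat F(\xi)=\mathbb E[F(X)e^{-\mathrm i\langle\xi,X\rangle}],\qquad J(s)=\mathbb E_\theta|\widehat F(s\theta)|^2 .$$
The function $F_\theta(t)=\varphi(t)\,\mathbb E[F(X)\mid\langle\theta,X\rangle=t]$ lies in $L^1\cap L^2$ and has Fourier transform $s\mapsto\widehat F(s\theta)$. By self-adjointness of $Q$, Cauchy–Schwarz and Plancherel's identity,
$$\|\mathbb E[F(X)v_X]\|^2=\mathbb E_\theta\sum_{j\text{ central}}\Big(\int_{I_j}(I-Q)F_\theta\Big)^2\le\frac w\pi\int_\nu^\infty J(s)\,ds.\tag{8}$$

Let $g,X,X'$ be independent standard Gaussian vectors. For every $t\ge0$,
$$\mathbb EJ(t|g|)=\mathbb E\big[F(X)F(X')e^{-t^2|X-X'|^2/2}\big]\le(1+t^2)^{-d/2}.$$
The inequality uses $2F(X)F(X')\le F(X)^2+F(X')^2$, together with $\mathbb Ee^{-t^2|x-X'|^2/2}\le(1+t^2)^{-d/2}$ for every $x$.

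Integrate this over $t\ge t_0=\nu/(2\sqrt d)$ and substitute $s=t|g|$. Since $|g|\le2\sqrt d$ with probability at least $3/4$,
$$\frac3{8\sqrt d}\int_\nu^\infty J(s)\,ds\le\int_{t_0}^\infty(1+t^2)^{-d/2}dt\le\frac{t_0^{-1}+t_0}{d-1}\,(1+t_0^2)^{-d/2}.$$
For the last step, multiply the integrand by $\frac{t}{\sqrt{1+t^2}}\cdot\frac{\sqrt{1+t_0^2}}{t_0}\ge1$ and integrate exactly.

For $d\ge2$ and $\nu\ge1$, we have $\sqrt d\,(t_0^{-1}+t_0)/(d-1)\le4/\nu+\nu/2\le9\nu/2$. So (8) is at most
$$\frac{12\beta}\pi(1+t_0^2)^{-d/2}\le(1+t_0^2)^{-d/2}.$$
This proves the lemma with $c_\beta=\beta^2\varphi(T)^2/4$. ∎

### C.2 Classes of Arbitrary Shape

We use the following facts about the spaces $V_i$ of spherical harmonics of degree $i$, for $d\ge3$ and normalized surface measure.

- Their dimensions are nondecreasing in $i$. Also $\dim V_i\ge\binom di$, since multilinear monomials are harmonic.
- For a uniformly random orthogonal map $O$, Schur orthogonality gives $\mathbb E_O\langle F,h\circ O\rangle^2=\sum_i\|F_i\|_2^2\|h_i\|_2^2/\dim V_i$. Here $F_i$ and $h_i$ are the components in $V_i$.
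- Every $p\in V_i$ satisfies $\|p\|_4\le3^{i/2}\|p\|_2$ (Duoandikoetxea, 1987). By the triangle and Cauchy–Schwarz inequalities, a sum $p$ of harmonics of degree below $\ell$ satisfies $\|p\|_4\le3^{\ell/2}\|p\|_2$.

**Proof of Theorem 3.** Take $\delta$ from Theorem 1, and fix an integer $\ell>A/\delta$. Let $C_1,\dots,C_k$ be the classes before rotation. Write $\mathbf 1_{C_j}=p_j+q_j$, where $p_j$ is the component of degree below $\ell$, and set
$$b_x(O,j)=\sqrt k\,p_j(Ox),\qquad v_x(O,j)=\sqrt k\,q_j(Ox).$$

By Hölder's inequality,
$$\|p_j\|_2^2=\langle p_j,\mathbf 1_{C_j}\rangle\le3^{\ell/2}\|p_j\|_2\,k^{-3/4}.$$
For every $x$ on the sphere, $Ox$ is uniform. Hence $\|b_x\|^2=\sum_j\|p_j\|_2^2\le3^\ell/\sqrt k$ and $\|v_x\|^2=\sum_j\|q_j\|_2^2\le1$.

For $F$ as in (7), Schur orthogonality gives
$$\|\mathbb E[F(X)v_X]\|^2=\sum_j\mathbb E_O\langle F,q_j\circ O\rangle^2\le1/\dim V_\ell .$$
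So the splitting has spread $D=\binom d\ell$.

When $k_0$ is large enough, we have $\eta\le3^\ell/\sqrt k\le\delta$ and $n/m\ge1/\delta$. We also have $D\ge d^{A/\delta}\ge m(n/m)^{1/\delta}$. Theorem 1 now applies. ∎

## D. Minimax Imbalance: Lemmas and Proofs

### D.1 The Packing Bound

**Proof of Lemma 2.** We first note a consequence of Helly's theorem. Suppose that finitely many compact convex sets in $\mathbb R^d$ intersect, and let $z$ be the point of least norm in their intersection. Then $z$ is already the point of least norm in the intersection of at most $d$ of them.

If $z=0$, take the empty subfamily. Otherwise, add the open ball of radius $|z|$ about the origin to the family. By Helly's theorem, some subfamily of at most $d+1$ sets has empty intersection. The ball must be one of them, and the others form the required subfamily.

Let $\gamma$ be the least distance between two of the $q$ indices. We may assume $0<\gamma\le1$. Write $C_f(i)$ for the convex hull of the pool points in the class of $x_i$ under $f$. Draw $s=\lfloor4d/\gamma\rfloor$ independent labelings $f_1,\dots,f_s$ from $\mu$. Let $z_i$ be the point of least norm in $\bigcap_tC_{f_t}(i)$, which is nonempty because it contains $x_i$. Put
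$$a_i=\mu\{f:z_i\notin C_f(i)\}.$$

Among $s+1$ sampled labelings, at most $d$ have the property that deleting them changes the point of least norm. The last one has this property whenever $z_i\notin C_{f_{s+1}}(i)$. By exchangeability,
$$\mathbb Ea_i\le d/(s+1)<\gamma/4 .$$
By Markov's inequality, there is a sample for which at least $q/2$ of the indices have $a_i<\gamma/2$.

These indices have distinct points $z_i$. Indeed, if $z_i=z_{i'}$, then $C_f(i)$ and $C_f(i')$ intersect with probability greater than $1-\gamma$. Separability would then give $\rho(i,i')<\gamma$.

Each $z_i$ is determined by at most $d$ of the sampled labelings, together with one class from each. Therefore
$$\frac q2\le\sum_{t\le d}\binom stk^t\le\Big(\frac{esk}d\Big)^d\le\Big(\frac{4ek}\gamma\Big)^d .$$
Rearranging proves the lemma. ∎

### D.2 Matching Bounds

**Proof of Theorem 5.** *Upper bound.* Uniform sampling without replacement has $\sum_j\mathrm{Var}(N_j)\le m$, so its expected imbalance is at most $\frac12\sqrt{k/m}$. Use the better of this strategy and that of Theorem 4.

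*Lower bound.* Take $c$ from Theorem 2 with $\varepsilon=1/2$, and let $C=2/c^2$.

Suppose first that $m<C$. Use a pool consisting of one point and $2m-1$ copies of another, with different labels at the two locations. Every selection has imbalance $1/(2m)>1/(2C)$, which suffices.

Now let $m\ge C$, and put
$$K_0=\min\{m,\lceil C\sqrt d\,m^{1/d}\rceil\},\qquad K=\max\{k,K_0\}.$$
Condition (2) holds with $K$ in place of $k$. If $K_0=m$, Bernoulli's inequality bounds its right side from below by $c^2m^2/2\ge m$. Otherwise its right side is at least $c(cC^2)^{d/2}m\ge m$.

By Theorem 2 and (1), there is a pool on which every $S$ has expected imbalance at least $\frac1{14}\sqrt{K/m}$ under a prior on partitions into $K$ slabs. If $K=k$, we are done.

Otherwise $k<K\le2C\sqrt d\,m^{1/d}$. For $k\ge3$, choose $s=\lfloor(k-1)/2\rfloor\ge k/4$ of the $K$ slabs uniformly at random. Keep them as classes, and merge each consecutive run of the remaining slabs into one class. The result is a linear labeling with at most $2s+1\le k$ classes. The retained slabs alone contribute an expected imbalance of at least
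$$\frac sK\cdot\frac1{14}\sqrt{\frac Km}=\frac s{14\sqrt{Km}} .$$

For $k=2$, choose one slab uniformly at random. It is the difference of two nested halfspaces, where we allow the empty set and the whole space. The count error of the slab is at most the sum of their count errors. Labeling by one of the two halfspaces, chosen uniformly, therefore gives the same bound with $s=1$.

In both cases, every $S$ has expected imbalance at least $c_0d^{-1/4}k\,m^{-1/2-1/(2d)}$ for an absolute $c_0>0$, under a prior that does not depend on $S$. Averaging over the randomness of the strategy, some linear labeling forces at least this much. ∎
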